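# The Sample Efficiency of LSTD Requires Nearly Quadratic Memory: A Polynomial Separation with Linear Function Approximation and I.I.D. Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation with $d$ linear features and on-policy i.i.d. samples when the learner has limited memory. For every $\varepsilon\in(0,1]$, we construct problems on which any algorithm with $d^{2-\varepsilon}$ bits of memory needs $d^{\varepsilon/14}$ times as many samples as least-squares temporal-difference learning (LSTD). The separation is (i) *unconditional*: memory is the only restriction on the algorithm; (ii) valid at *constant accuracy*, with orthonormal features and an exactly linear value function; and (iii) *sharp*: on our problems, the loss equals the condition number of the TD matrix up to logarithmic factors. The problems are finely discretized diffusions, with effective horizon at least $d^5$. The proof shows that a small-memory learner can be simulated by two players who exchange little information, and that such players cannot quickly follow a vector through a long product of unknown rotations.

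## 1 INTRODUCTION

TD(0) (Sutton, 1988) and LSTD (Bradtke and Barto, 1996; Boyan, 2002) are the two basic methods for evaluating a policy with linear function approximation. They estimate the same parameter. TD(0) stores one vector. LSTD stores a $d\times d$ matrix and is widely reported to need less data. A long line of work tries to obtain the data efficiency of the second method at the cost of the first.

There are reasons to expect that this is possible. With averaging and suitable decreasing steps, TD(0) has the same asymptotic covariance as LSTD (Polyak and Juditsky, 1992). In finite time, the apparent obstacle was the conditioning of the feature covariance. Kobeissi and Berthier (2026) removed it, by proving an $O(1/k)$ rate for averaged TD(0) that does not involve this conditioning. They identify the horizon $(1-\gamma)^{-1}$ as the remaining bottleneck, and propose linear-memory variants to reduce its effect.

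Their lower bound concerns TD(0) itself, so it leaves a more basic question open. *Can some algorithm with small memory match the sample complexity of LSTD on every problem, up to logarithmic factors?*

We prove that none can. The cause is the non-symmetry of the TD matrix, which is also the main difficulty in their analysis. At long horizons, the antisymmetric part of this matrix can determine the value function while being almost invisible in each transition.

**Contributions.**

- Theorem 3.1 separates LSTD, by a polynomial factor in the number of samples, from all algorithms with $d^{2-\varepsilon}$ bits of memory. This covers step-size schedules, minibatches, momentum, variance reduction, target networks, sketches and replay buffers, whenever they fit in that memory. To our knowledge it is the first such separation; see Table 1.
- Proposition 3.3 shows that the factor is sharp on our problems, up to logarithms.
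- Theorem 4.1 gives a lower bound of the same kind for linear stochastic approximation (LSA) with Gaussian noise.

| Paper | Problem | Algorithms covered | Lower bound |
|---|---|---|---|
| Kobeissi and Berthier (2026) | policy evaluation | averaged TD(0) | matches their rate |
| Li et al. (2023) | policy evaluation | linear-span methods | $(1-\gamma)^{-1}\log(1/\eta)$ iterations |
| Sharan et al. (2019) | noiseless regression | all with $d^2/4$ bits | $\log\log(1/\eta)$ times the samples of least squares |
| **Corollary 3.2** | policy evaluation | all with $d^{2-\varepsilon}$ bits | $d^{\varepsilon/14}$ times the samples of LSTD |

*Table 1: Lower bounds for linear problems, up to constants. The target accuracy is $\eta$. In the last line it is constant.*

**Plan of the paper.** Section 2 discusses earlier work and Section 3 states the main results. Section 4 treats LSA. Section 5 turns the LSA instance into a policy evaluation problem, and Section 6 concludes. Proofs are in Appendices A and B. Appendix C states the published results that they use.

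**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. Mutual information, in nats, is $\mathcal I(\cdot\,;\cdot)$. The quadratic Wasserstein distance for the Euclidean or Frobenius norm is $\mathcal W_2$. A term $o(1)$ tends to zero as the parameter $\kappa$ below tends to infinity, uniformly in all other parameters and in the algorithm.

## 2 RELATED WORKS

### 2.1 TD(0) and LSTD

Finite-time analyses of TD(0) include Bhandari et al. (2018), Samsonov et al. (2024) and Lee and Orabona (2026). Li et al. (2023) reach the instance-optimal asymptotic error with variance reduction, and prove an iteration lower bound for methods that stay in the span of past temporal differences. Gehring et al. (2016) and Pan et al. (2017) use low-rank approximations to imitate LSTD at subquadratic cost.

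LSTD is the plug-in estimator of a linear model of the dynamics (Boyan, 2002), and Strehl et al. (2006) call an algorithm model-free when its memory is too small to hold a model. In this sense we separate model-free from model-based evaluation. The separation of Tu and Recht (2019) compares specific algorithms. That of Sun et al. (2019) restricts how states are observed.

### 2.2 Memory–sample trade-offs

Raz (2016) proved an exponential trade-off for learning parities. Polynomial trade-offs are known for sparse correlations (Dagan and Shamir, 2018), for tensor PCA (Dudeja and Hsu, 2024) and, in a query model, for non-smooth convex optimization (Marsden et al., 2022).

For linear systems over the reals, Dagan et al. (2019) treat one pass over $\Theta(d)$ equations. Sharan et al. (2019) treat isotropic noiseless regression, where gradient methods show that the loss is at most logarithmic in the accuracy. They conjecture that the loss is polynomial in the condition number for ill-conditioned regression; see also Varre and Flammarion (2022). We prove a statement of this form for the non-symmetric systems of policy evaluation. We do not settle their conjecture on regression.

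### 2.3 Proof techniques

Our induction is a continuous version of pointer chasing (Nisan and Wigderson, 1993). The bound on the Fisher information of a short message is due to Barnes et al. (2020). Passing from Fisher information to mutual information through a logarithmic Sobolev inequality is classical; see Aras et al. (2019). Decay of correlations for weakly coupled rotations is a familiar consequence of the Bakry–Émery criterion; see Shen et al. (2023). Our contributions are the hard instance, the reduction from i.i.d. samples to two players, and an induction in Wasserstein distance whose errors accumulate only additively.

## 3 CONTEXT AND MAIN RESULTS

### 3.1 Mathematical setting

Consider a Markov reward process (MRP) with discount factor $\gamma$ and value function $V$, approximated by $v(x,\theta)=\theta^\top\varphi(x)$. Our instances have the following properties.

**TD1** The chain has an invariant law $m$. The samples $(X_j,R_j,X_j')$ are i.i.d. transitions with $X_j\sim m$.

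**TD2** The state space is $\mathbb R^d$, $m=\mathcal N(0,I)$ and $\varphi(x)=x$. In particular, the feature covariance is the identity.

**TD3** The reward is a known linear function of the state, and $V=v(\cdot,\theta^*)$ for some $\theta^*\neq0$.

The TD matrix is $H=\mathbb E[X(X-\gamma X')^\top]$, and $H\theta^*=\mathbb E[RX]$. LSTD returns the solution $\theta_k^{\rm LS}$ of

$$\sum_{j=1}^kX_j(X_j-\gamma X_j')^\top\theta=\sum_{j=1}^kR_jX_j .$$

We measure the relative mean-square error

$$\mathcal E(\theta)=\frac{\mathbb E_m[|v(X,\theta)-V(X)|^2]}{\mathbb E_m[V(X)^2]}=\frac{|\theta-\theta^*|^2}{|\theta^*|^2}.$$

The estimate $\theta=0$ has error one.

An **$M$-bit algorithm** has a state $Z_j\in\{0,1\}^M$, with $Z_0$ fixed and

$$Z_j=f_j(Z_{j-1},X_j,R_j,X_j',\zeta).$$

Its output is $\widehat\theta=f(Z_k,\zeta)$. Here $\zeta$ is a random seed of unlimited size, independent of the problem and of the data. The functions $f_j,f$ are arbitrary measurable maps, and may be designed for the family of problems under study. Only what is carried from one sample to the next counts as memory.

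### 3.2 Separation from LSTD

**Theorem 3.1.** *There are universal constants $\kappa_0,c>0$ with the following property. Let $\kappa\ge\kappa_0$, let $d\ge\kappa^7$ be even, let $1-d^{-5}\le\gamma<1$, and set*

$$k_0=\frac{\gamma^2d}{10^4\kappa^2(1-\gamma^2)}.$$

*There are a family of MRPs satisfying TD1–TD3, whose TD matrices have condition number at most $\kappa$, and a probability measure on this family, such that:*

*(i) For every MRP of the family and every $k\ge800k_0$, with probability at least $1-3e^{-d/(2\kappa^2)}$,*

$$\mathcal E(\theta_k^{\rm LS})\le\frac{800\,k_0}{k}.$$

*(ii) Draw the MRP at random from this measure. If*

$$M\le\frac{d^2}{\kappa^{13}}\qquad\text{and}\qquad k\le\frac{c\,\kappa}{\log^2\kappa}\,k_0,$$

*then every $M$-bit algorithm using $k$ samples satisfies $\mathbb P\big(\mathcal E(\widehat\theta)\le\frac12\big)\le\frac1{10}$.*

Taking $\kappa=d^{\varepsilon/13}$ and $\gamma=1-d^{-5}$ gives the following.

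**Corollary 3.2.** *Fix $\varepsilon\in(0,1]$ and $\eta>0$. For every large even $d$, there are a family of MRPs and a sample size $k$, polynomial in $d$, such that:*

- *LSTD reaches error $\eta$ from $k$ samples, with probability at least $0.99$, on every MRP of the family.*
- *Every algorithm with at most $d^{2-\varepsilon}$ bits and $d^{\varepsilon/14}k$ samples has error above $\frac12$, with probability at least $0.9$, on some MRP of the family.*

This is consistent with the asymptotic efficiency of averaged TD(0). It shows that any small-memory method may enter its asymptotic regime polynomially later than LSTD.

Kobeissi and Berthier (2026) assume bounded features. This can be arranged in Corollary 3.2 by setting the features and the reward to zero outside the ball of radius $2\sqrt d$, and then rescaling. Except with probability $e^{-\Omega(d)}$, the truncation affects no sample. It changes $\theta^*$ by a relative amount $e^{-\Omega(d)}$, since $\|H^{-1}\|_{\rm op}\le d^5$.

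### 3.3 Sharpness

**Proposition 3.3.** *On the family of Theorem 3.1, there is an algorithm that stores $O(d)$ real numbers, uses at most $10^4\kappa k_0$ samples, and satisfies $\mathbb E[\mathcal E(\widehat\theta)]\le10^{-3}$.*

On this family, the price of small memory is therefore a factor between $\kappa/\log^2\kappa$ and $\kappa$, up to constants. As usual, the two positive results are stated in exact arithmetic.

## 4 RESULTS ON LSA

We consider the linear system $(I-U)y^*=e_0$ in $\mathbb R^{d/2}$. The unit vector $e_0$ is known. The matrix $U$ is seen through

$$Y_t=\sqrt s\,U+G_t,\qquad t=1,\dots,n, \tag{1}$$

where the $G_t$ are independent standard Gaussian matrices. Equivalently, we observe the unbiased estimates $I-Y_t/\sqrt s$ of $I-U$. An $M$-bit algorithm is defined as before, and may process a whole matrix $Y_t$ at each step.

### 4.1 The hard instance

Let $w=\lceil3\log_2\kappa\rceil$, and let $L$ be the largest even integer such that $\ell:=L(w+1)$ satisfies $2(\ell+1)\le\kappa$. Set

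$$p=\lfloor d/\kappa^3\rfloor,\qquad r=Lp/2,\qquad N=\lfloor d/(8w)\rfloor,\qquad\lambda=2^{-16}N .$$

For large $\kappa$ we have $r<N$, and $\mathbb R^{d/2}$ contains the following mutually orthogonal coordinate subspaces:

- $L+1$ *ports* $\mathcal P_0,\dots,\mathcal P_L$, of dimension $p$;
- $w$ *hidden layers* of dimension $N$ for each of two players, $\mathsf A$ and $\mathsf B$.

The parameter $\vartheta_{\mathsf A}$ consists of matrices $\Theta_1,\dots,\Theta_w\in SO(N)$ and $O_1,O_3,\dots,O_{L-1}\in SO(p)$. Number the hidden layers of $\mathsf A$ from $1$ to $w$. Its layer $0$ is $\mathcal P_0\oplus\mathcal P_2\oplus\dots\oplus\mathcal P_{L-2}$, and its layer $w+1$ is $\mathcal P_1\oplus\mathcal P_3\oplus\dots\oplus\mathcal P_{L-1}$. Both are identified with $\mathbb R^r$. Define

$$Q_0=I_r,\qquad Q_i=\text{the first $r$ columns of }\Theta_i,\qquad Q_{w+1}=D=\operatorname{diag}(O_1,O_3,\dots,O_{L-1}).$$

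The matrix $U_{\mathsf A}$ has the block $Q_{i+1}Q_i^\top$ from layer $i$ to layer $i+1$, for $0\le i\le w$. Its other blocks vanish.

Define $\vartheta_{\mathsf B}$ and $U_{\mathsf B}$ in the same way, with the hidden layers of $\mathsf B$, new matrices $\Theta_i$, and the indices of the ports and of the $O_h$ increased by one. All the rotations are independent and Haar distributed. Finally, let $U=U_{\mathsf A}+U_{\mathsf B}$, and fix a unit vector $e_0\in\mathcal P_0$ with coordinates $u_0\in\mathbb R^p$.

The matrix $U$ is a shift. Let $\mathcal R_0$ be the span of the ports and of the ranges of the $Q_i$ in the hidden layers. This space is an orthogonal sum of $\ell+1$ subspaces of dimension $p$. The matrix $U$ maps each of them isometrically to the next, and vanishes on the last one and on $\mathcal R_0^\perp$. Hence

$$y^*=\sum_{a=0}^{\ell}e_a,\qquad\text{where the vectors } e_a=U^ae_0\text{ are orthonormal.} \tag{2}$$

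The vector $e_{h(w+1)}$ lies in $\mathcal P_h$. Its coordinates $u_h=O_h\cdots O_1u_0$ form the *pointer* number $h$.

**Theorem 4.1.** *There is a universal $c_1>0$ such that the following holds for large $\kappa$ and even $d\ge\kappa^7$. Assume $s\le d^{-3}$, $ns\le c_1d\kappa/\log^2\kappa$ and $M\le d^2/\kappa^{13}$. Then every $M$-bit algorithm for (1) that outputs a vector $\widehat u$ with $|\widehat u|\le1$ satisfies*

$$\mathbb P\Big(\langle\widehat u,y^*\rangle\ge\tfrac23|y^*|\Big)\le\tfrac1{20}.$$

### 4.2 The three arguments for Theorem 4.1

Each observation in (1) involves both players, so the memory may correlate their parameters. We avoid this by replacing (1) with

$$Y_t=2\sqrt s\,U_{\iota_t}+G_t,\qquad \iota_t\text{ i.i.d. uniform in }\{\mathsf A,\mathsf B\}. \tag{3}$$

For small $s$, the two streams are close in total variation. Under (3), each update of the memory involves only one player.

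The first argument bounds the information in the whole history of the memory. The bound involves $ns$, which is much smaller than the number of steps $n$.

**Proposition 4.2.** *Under (3), with $\vartheta=(\vartheta_{\mathsf A},\vartheta_{\mathsf B})$ and $\iota=(\iota_t)_t$,*

$$\mathcal I(\vartheta;Z_1,\dots,Z_n\mid\zeta,\iota)\le128\,nsM/p .$$

The second argument shows that a short stretch of raw data reveals little about the rotations $O_h$, even with unlimited memory. This is the purpose of the hidden layers.

**Proposition 4.3.** *Let $Y=\sqrt{\lambda'}\,U_{\mathsf A}+G$, where $\lambda'\le\lambda$ and $G$ is standard Gaussian. Then $\mathcal I(D;Y)\le8^{-w}Nr+1$. The same holds for $\mathsf B$.*

Now divide time into $T=\lfloor L/100\rfloor$ *epochs* of $\lfloor\lambda/(4s)\rfloor$ steps each, and regard later epochs as empty. Let $\mathcal G_h$ be the $\sigma$-field generated by $\zeta$, $\iota$, the matrices $O_1,\dots,O_{h-1}$, and all memory states of the first $h-1$ epochs. Let $\nu$ be the uniform law on the unit sphere of $\mathbb R^p$. The third argument shows that the algorithm advances by at most one pointer per epoch.

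**Proposition 4.4.** *Under (3), let $\delta=\frac4p\big(8^{-w}Nr+1+LNM/p\big)^{1/2}$. For $1\le h\le L$,*

$$\delta_h:=\mathbb E\big[\mathcal W_2^2(\operatorname{Law}(u_h\mid\mathcal G_h),\nu)\big]^{1/2}\le(h-1)\delta .$$

## 5 THE SPECIFIC CASE OF POLICY EVALUATION

Given $U$, define

$$W=\begin{pmatrix}0&-(I-U)^\top\\ I-U&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\ e_0\end{pmatrix},\qquad\sigma=\sqrt{1-\gamma^2},\qquad\beta=\frac{100\kappa\sigma}{\gamma}.$$

Then $k_0=d/\beta^2$ and $\beta^2\le3\cdot10^4\kappa^2d^{-5}$. The matrix $W$ is antisymmetric, with $\|W\|_{\rm op}\le2$ and $\|W^{-1}\|_{\rm op}\le\ell+1\le\kappa/2$. With $C=I-\beta^2W^\top W$, the MRP is

$$X'=(\gamma I+\sigma\beta W)X+\sigma C^{1/2}\xi,\qquad R=\gamma\sigma\beta\,\langle b,X\rangle, \tag{4}$$

where $\xi\sim\mathcal N(0,I)$ is independent of $X$. For $\gamma$ near one, this is a discretization, with time step $1-\gamma$, of an Ornstein–Uhlenbeck process with drift matrix $-I+200\kappa W$.

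Antisymmetry gives $(\gamma I+\sigma\beta W)(\gamma I+\sigma\beta W)^\top+\sigma^2C=I$, so $\mathcal N(0,I)$ is invariant. The dynamics and the reward are linear, so $V$ is linear. With $\mu=1/(100\kappa)$, we find

$$H=\gamma\sigma\beta\,(W+\mu I),\qquad\theta^*=(W+\mu I)^{-1}b .$$

Since $(W+\mu I)^\top(W+\mu I)=W^\top W+\mu^2I$, the condition number of $H$ is at most $\kappa$. Moreover $W^{-1}b=(y^*,0)$, so

$$|\theta^*-(y^*,0)|=\mu\,|(W+\mu I)^{-1}(y^*,0)|\le|y^*|/100 . \tag{5}$$

Each transition carries a signal of strength only $\beta$ about $W$. This allows a reduction to (1).

**Proposition 5.1.** *Let $k\le\kappa k_0$. For every $M$-bit algorithm using $k$ samples of (4), there is an $M$-bit algorithm for (1), with $s\le d^{-3}$ and $ns\le18dk/k_0+1$, whose output law is within $o(1)$ of that of the first algorithm in total variation, for every $U$.*

LSTD avoids the lower bound because $W^{-1}$ is large only on a subspace of dimension at most $d/\kappa^2$. Most of the noise in the empirical matrix is therefore never amplified. Appendix B.2 makes this precise.

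## 6 CONCLUSIONS

The sample efficiency of LSTD cannot be obtained, up to subpolynomial factors, with $d^{2-\varepsilon}$ bits of memory. This holds even for perfectly conditioned features, so the obstacle differs from the one removed by fast and robust rates. The result has three limitations, which we state as questions.

1. Our proof needs a horizon polynomial in $d$. Does a separation hold for fixed $\gamma$, with memory $o(d^2)$ as $d\to\infty$?
2. We did not optimize the exponent $13$. What is the exact trade-off between memory and samples?
3. Proposition 5.1 uses the fact that the states $X_j$ are independent of $W$. Does the separation hold along a single trajectory?

## References

- Anderson, G., Guionnet, A., and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.
- Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
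- Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.
- Barnes, L., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Bhandari, J., Russo, D., and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Boyan, J. (2002). Technical update: Least-squares temporal difference learning. *Machine Learning*.
- Bradtke, S. and Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*.
- Dagan, Y., Kur, G., and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.
- Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
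- Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*.
- Gehring, C., Pan, Y., and White, M. (2016). Incremental truncated LSTD. *IJCAI*.
- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*.
- Kobeissi, Z. and Berthier, É. (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
- Lee, W.-C. and Orabona, F. (2026). A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging. arXiv:2606.24981.
- Li, T., Lan, G., and Pananjady, A. (2023). Accelerated and instance-optimal policy evaluation with linear function approximation. *SIAM Journal on Mathematics of Data Science*.
- Marsden, A., Sharan, V., Sidford, A., and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.
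- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*.
- Pan, Y., White, A., and White, M. (2017). Accelerated gradient temporal difference learning. *AAAI*.
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*.
- Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*.
- Samsonov, S., Tiapkin, D., Naumov, A., and Moulines, E. (2024). Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. *COLT*.
- Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
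- Shen, H., Zhu, R., and Zhu, X. (2023). A stochastic analysis approach to lattice Yang–Mills at strong coupling. *Communications in Mathematical Physics*.
- Strehl, A., Li, L., Wiewiora, E., Langford, J., and Littman, M. (2006). PAC model-free reinforcement learning. *ICML*.
- Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A., and Langford, J. (2019). Model-based RL in contextual decision processes. *COLT*.
- Sutton, R. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*.
- Tu, S. and Recht, B. (2019). The gap between model-based and model-free methods on the linear quadratic regulator. *COLT*.
- Varre, A. and Flammarion, N. (2022). Accelerated SGD for non-strongly-convex least squares. *COLT*.

## A Proofs of the results on LSA

Throughout the appendices, $\kappa$ is larger than a universal constant. Facts (F1)–(F3) are stated in Appendix C.

### A.1 Proof of Proposition 4.2

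Fix $\zeta$ and $\iota$.

*First step: one update.* Let $Y=A+G$ with $G$ standard Gaussian, and let $Z$ be a function of $Y$ with at most $2^M$ values. Write $P(z)=\mathbb P(Z=z)$. Differentiating under the integral gives

$$\nabla_A\log P(z)=\mathbb E[G\mid Z=z]=:g_z .$$

By Jensen's inequality,

$$e^{\|g_z\|_F^2}\le\mathbb E[e^{\langle g_z,G\rangle}\mid Z=z]\le e^{\|g_z\|_F^2/2}/P(z).$$

Thus $\|g_z\|_F^2\le2\log(1/P(z))$. The entropy of $Z$ is at most $M$, so $\mathbb E\|g_Z\|_F^2\le2M$.

*Second step: the whole history.* Along a curve of parameters, the derivative of $Q_{i+1}Q_i^\top$ has Frobenius norm at most $\|\dot Q_{i+1}\|_F+\|\dot Q_i\|_F$. Each $Q_i$ appears in at most two blocks. Hence $\vartheta\mapsto2\sqrt s\,U_{\iota_t}$ is $4\sqrt s$-Lipschitz.

The score $\nabla_\vartheta\log P(Z_1,\dots,Z_n\mid\vartheta)$ is the sum of the scores of the $n$ updates. Given $\vartheta$, these are martingale differences. By the first step, each has second moment at most $16s\cdot2M$. The total score therefore has second moment at most $32nsM$.

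*Third step: conclusion.* The prior is the Haar measure on a product of groups whose Ricci curvature is at least $p/8$, by (F1). The posterior density is proportional to the likelihood. Apply the logarithmic Sobolev inequality of (F2) to this density, and average over the history. This bounds the mutual information by $(4/p)\cdot32nsM$. ∎

### A.2 Proof of Proposition 4.3

*First step: decay of correlations.* Call a law on $SO(N)^j$ a *weak chain* if its density is proportional to $e^F$, where

$$F=\langle K,Q_1\rangle+\sum_{i=1}^{j-1}\langle J_i,Q_{i+1}Q_i^\top\rangle+\langle K',Q_j\rangle$$

and $K,K',J_i$ have operator norm at most $N/64$.

Consider a geodesic $\tau\mapsto(\Theta_ie^{\tau\Delta_i})_i$, with $\Delta_i$ antisymmetric. The second derivative of $Q_{i+1}Q_i^\top$ has nuclear norm at most $(\|\Delta_i\|_F+\|\Delta_{i+1}\|_F)^2$. That of $Q_i$ has nuclear norm at most $\|\Delta_i\|_F^2$. Therefore

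$$|F''|\le\frac N{16}\sum_i\|\Delta_i\|_F^2 .$$

Since $\frac{N-2}4-\frac N{16}\ge\frac N8$, every weak chain satisfies the Poincaré inequality with constant $8/N$.

Let $\chi_j$ be the supremum of $|\operatorname{Cov}(\langle A,Q_1\rangle,\langle A',Q_j\rangle)|$ over weak chains of length $j$ and matrices with $\|A\|_F,\|A'\|_F\le1$. Then $\chi_1\le8/N$.

For $j\ge2$, conditioning on $Q_1$ leaves a weak chain of length $j-1$, with $K=J_1Q_1$. Let $g(Q_1)=\mathbb E[\langle A',Q_j\rangle\mid Q_1]$. Its derivative in a direction $\Delta$ is

$$\operatorname{Cov}(\langle J_1\Delta,Q_2\rangle,\langle A',Q_j\rangle\mid Q_1).$$

So its gradient has norm at most $N\chi_{j-1}/64$. The Cauchy–Schwarz and Poincaré inequalities, applied to $\operatorname{Cov}(\langle A,Q_1\rangle,g(Q_1))$, give $\chi_j\le\chi_{j-1}/8$. Hence

$$\chi_w\le64\cdot8^{-w}/N. \tag{6}$$

*Second step: the likelihood of $D$.* Only the blocks $Y^{(i)}=\sqrt{\lambda'}Q_{i+1}Q_i^\top+G^{(i)}$, $0\le i\le w$, depend on the parameter. Put $J_i=\sqrt{\lambda'}\,Y^{(i)}$ and

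$$\Psi(Q_0,Q_{w+1})=\log\int\exp\Big(\sum_{i=0}^w\langle J_i,Q_{i+1}Q_i^\top\rangle\Big)\,d\Theta_1\cdots d\Theta_w .$$

Since $\|Q_{i+1}Q_i^\top\|_F^2=r$ for every parameter, the likelihood of $D$ is proportional to $e^{f(D)}$, where $f(D)=\Psi(I,D)$.

Let $\mathcal B$ be the event that $\|G^{(i)}\|_{\rm op}\le3\sqrt N$ for all $i$. By (F3), $\mathbb P(\mathcal B^c)\le(w+1)e^{-N/2}$. On $\mathcal B$,

$$\|J_i\|_{\rm op}\le\lambda+3\sqrt{\lambda N}\le N/64 .$$

On this event, consider $\Psi$ for arguments in the convex set of $r\times r$ matrices with operator norm at most one. Its mixed derivative in directions $(\Delta,\Delta')$ is the covariance of $\langle J_0\Delta,Q_1\rangle$ and $\langle J_w^\top\Delta',Q_w\rangle$ under a weak chain. Integrate along two segments, each of length at most $2\sqrt r$, and use (6). For all $g,D,D'\in SO(r)$, this gives

$$|\Psi(I,D)-\Psi(I,D')-\Psi(g,D)+\Psi(g,D')|\le\chi_w\Big(\frac N{64}\Big)^24r\le8^{-w}Nr .$$

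*Third step: symmetry.* For $1\le i\le w$, the law of $Q_i$ is invariant under $Q_i\mapsto Q_ig$. Hence $\Psi(g,D)=f(Dg^\top)$. When $g$ is Haar distributed on $SO(r)$, the terms $\Psi(g,D)$ and $\Psi(g,D')$ therefore have the same mean. Averaging over $g$ yields

$$|f(D)-f(D')|\le8^{-w}Nr\qquad\text{on }\mathcal B .$$

The relative entropy of the posterior of $D$ with respect to its prior is at most the oscillation of $f$. On $\mathcal B^c$, we bound this oscillation by $2r\|J_w\|_{\rm op}$. Since $\mathbb E\|J_w\|_{\rm op}^2\le N^2$, the event $\mathcal B^c$ contributes at most $2rN\sqrt{w+1}\,e^{-N/4}\le1$ to the mutual information. ∎

### A.3 Proof of Proposition 4.4

The vector $u_1=O_1u_0$ is uniform and independent of $\mathcal G_1$, so $\delta_1=0$. We prove $\delta_{h+1}\le\delta_h+\delta$. Assume that $h$ is odd, so that $\mathsf A$ owns $O_h$ and $\mathsf B$ owns $O_{h+1}$. The other case is symmetric.

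*First step: conditional independence.* Given $(\zeta,\iota)$, the probability of a sequence of memory states is a product over updates. Under (3), each factor depends on only one of $\vartheta_{\mathsf A},\vartheta_{\mathsf B}$. Fixing $O_1,\dots,O_{h-1}$ preserves this product form. Consequently,

$$\vartheta_{\mathsf A}\text{ and }\vartheta_{\mathsf B}\text{ are independent given }\mathcal G_h. \tag{7}$$

Let $Y^{\mathsf A}$ and $Y^{\mathsf B}$ collect the observations of epoch $h$ with $\iota_t=\mathsf A$ and $\iota_t=\mathsf B$, respectively. Their noises are fresh. Hence $(\vartheta_{\mathsf A},Y^{\mathsf A})$ and $(\vartheta_{\mathsf B},Y^{\mathsf B})$ are also independent given $\mathcal G_h$.

Let $\mathcal H$ be generated by $\mathcal G_h,O_h,Y^{\mathsf A},Y^{\mathsf B}$. It contains $\mathcal G_{h+1}$, and the independence above gives

$$\pi:=\operatorname{Law}(O_{h+1}\mid\mathcal H)=\operatorname{Law}(O_{h+1}\mid\mathcal G_h,Y^{\mathsf B}),\qquad\operatorname{Law}(u_h\mid\mathcal G_h,Y^{\mathsf B})=\operatorname{Law}(u_h\mid\mathcal G_h). \tag{8}$$

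*Second step: $\pi$ is close to Haar.* Let $\mathbf Z$ denote the memory states of the first $h-1$ epochs. Conditionally on $(\zeta,\iota)$, the chain rule gives

$$\mathcal I(O_{h+1};O_{<h},Y^{\mathsf B},\mathbf Z)\le\mathcal I(O_{h+1};Y^{\mathsf B}\mid O_{<h})+\mathcal I(\vartheta,Y^{\mathsf B};\mathbf Z).$$

The first term is at most $\mathcal I(D;Y^{\mathsf B})$, where $D$ is the matrix of player $\mathsf B$. The normalized sum of the observations in $Y^{\mathsf B}$ is a sufficient statistic. It has the form required in Proposition 4.3, because an epoch has at most $\lambda/(4s)$ steps.

The second term equals $\mathcal I(\vartheta;\mathbf Z)$, since $Y^{\mathsf B}$ and $\mathbf Z$ are independent given $\vartheta$. By Proposition 4.2 and $ns\le T\lambda/4$, it is at most $LNM/p$.

We obtain $\mathbb E\,{\rm KL}(\pi\,\|\,{\rm Haar})\le p^2\delta^2/16$. The transport inequality of (F2), with curvature $p/8$, then yields

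$$\mathbb E\,\mathcal W_2^2(\pi,{\rm Haar})\le p\,\delta^2. \tag{9}$$

*Third step: moving the pointer.* For a unit vector $u$ and $O\sim\pi$, let $\psi(u)=\mathcal W_2(\operatorname{Law}(Ou),\nu)$. The function $\psi$ is $1$-Lipschitz because $O$ is an isometry.

Let $(O,O')$ be an optimal coupling of $\pi$ and the Haar measure. The vector $O'u$ has law $\nu$ for every $u$. Taking expectations over the coupling only, we get

$$\int\psi^2d\nu\le\int\mathbb E|(O-O')u|^2\,d\nu(u)=\frac1p\mathcal W_2^2(\pi,{\rm Haar}).$$

By (8), conditionally on $(\mathcal G_h,Y^{\mathsf B})$, the function $\psi$ is fixed and $u_h$ has law $\operatorname{Law}(u_h\mid\mathcal G_h)$. Couple this law optimally with $\nu$. The Lipschitz property, Minkowski's inequality and (9) give

$$\mathbb E[\psi(u_h)^2]^{1/2}\le\delta_h+\delta .$$

Finally, $\psi(u_h)=\mathcal W_2(\operatorname{Law}(u_{h+1}\mid\mathcal H),\nu)$. Since $\mathcal W_2^2(\cdot,\nu)$ is convex and $\mathcal G_{h+1}\subset\mathcal H$, we have $\delta_{h+1}^2\le\mathbb E[\psi(u_h)^2]$. ∎

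### A.4 Proof of Theorem 4.1

The quantity $T\lambda$ is of order $d\kappa/\log^2\kappa$. For $c_1$ small enough, the $n$ steps therefore fit in $T$ epochs. Adding steps that the algorithm ignores, we may assume that they fill these epochs. We still have $ns\le d\kappa$.

*First step: replacing (1) by (3).* Fix $U$, and subtract $\sqrt s\,U$ from one observation. Under (1) the result is standard Gaussian. Under (3) it is an equal mixture of Gaussians with means $\pm\Delta$, where $\Delta=\sqrt s(U_{\mathsf A}-U_{\mathsf B})$. We have $\|\Delta\|_F^2=s\ell p\le sd/\kappa^2$.

The likelihood ratio is $e^{-\|\Delta\|_F^2/2}\cosh\langle\Delta,G\rangle$, and its second moment is $\cosh\|\Delta\|_F^2$. The $\chi^2$-divergence between the two streams is therefore

$$\big(\cosh\|\Delta\|_F^2\big)^n-1\le\exp\big(ns^2d^2\kappa^{-4}\big)-1\le e^{\kappa^{-3}}-1=o(1).$$

It suffices to work under (3).

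*Second step: distant terms of (2).* Let $h(w+1)<a\le(h+1)(w+1)$ with $h\ge T+1$. Then $e_a=\Phi_au_h$, where $\Phi_a$ is an isometry determined by the parameter of the owner of $O_{h+1}$.

Condition on $\mathcal G_h$ and on that parameter. This fixes $\widehat u$ and $\Phi_a$. By (7), the law of $u_h$ remains $\operatorname{Law}(u_h\mid\mathcal G_h)$. The function $u\mapsto\langle\widehat u,\Phi_au\rangle$ is $1$-Lipschitz and has mean square at most $1/p$ under $\nu$. Proposition 4.4 gives

$$\mathbb E[\langle\widehat u,e_a\rangle^2]^{1/2}\le p^{-1/2}+L\delta .$$

*Final step.* The other terms of (2) are orthonormal, and there are at most $(T+2)(w+1)$ of them. Since $|y^*|^2=\ell+1$,

$$\frac{\mathbb E[\langle\widehat u,y^*\rangle^2]^{1/2}}{|y^*|}\le\sqrt{\frac{T+2}L}+\sqrt{\frac\ell p}+\sqrt\ell\,L\delta. \tag{10}$$

We have $N\le d\le2\kappa^3p$, $r\le\kappa p$, $p\ge\kappa^4/2$ and $8^{-w}\le\kappa^{-9}$. Together with $M\le d^2/\kappa^{13}$, these give

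$$\delta^2\le16\big(2\kappa^{-5}+4\kappa^{-8}+8L\kappa^{-4}\big)\le144L\kappa^{-4}.$$

Thus $\ell L^2\delta^2\le144(L/\kappa)^3=o(1)$, and the right side of (10) is $\frac1{10}+o(1)$. By Markov's inequality, the probability in the theorem is at most $\frac9{400}+o(1)\le\frac1{20}$. ∎

## B Proofs specific to policy evaluation

### B.1 Proof of Proposition 5.1

*First step: isotropic noise.* The eigenvalues of $I-C$ lie in $[0,4\beta^2]$. Hence ${\rm KL}(\mathcal N(0,C)\,\|\,\mathcal N(0,I))\le8d\beta^4$. Over $k$ samples, replacing $C$ by $I$ in (4) costs a relative entropy of at most

$$8kd\beta^4\le8\kappa d^2\beta^2=o(1).$$

After this replacement, a sample is a known function of $(X,\beta WX+\xi)$.

*Second step: grouping samples.* Let $B=\lfloor1/(18\beta^2d^3)\rfloor$, $s=18\beta^2B$ and $n=\lceil k/B\rceil$. Then

$$B\ge d,\qquad d^{-3}/2\le s\le d^{-3},\qquad ns\le18dk/k_0+1 .$$

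We generate a group of $B$ samples from one observation $Y$ of (1), using extra randomness that we include in the seed.

Write $W=W_0+\sqrt2\,\mathcal J(U)$, where $W_0$ is known and $\mathcal J$ is a linear isometry for the Frobenius norm. To $3\beta\sqrt B\,W_0+\mathcal J(Y)$, add standard Gaussian noise on the orthogonal complement of the range of $\mathcal J$. The result is

$$\widetilde Y=3\beta\sqrt B\,W+\widetilde G,$$

where $\widetilde G$ is a standard Gaussian $d\times d$ matrix.

Draw independent standard Gaussian $d\times B$ matrices $\mathbf X$ and $\Xi$. If $\|\mathbf X\|_{\rm op}\le3\sqrt B$, form

$$\frac{\widetilde Y\mathbf X}{3\sqrt B}+\Xi\Big(I-\frac{\mathbf X^\top\mathbf X}{9B}\Big)^{1/2}.$$

Given $\mathbf X$, this equals $\beta W\mathbf X$ plus a standard Gaussian matrix. Together with $\mathbf X$, it provides $B$ samples with the required law.

By (F3), the condition on $\mathbf X$ fails in some group with probability at most $ne^{-d/2}$. This is $o(1)$, since $n=O(\kappa d^4)$. The new algorithm runs the given one on each group, and keeps its $M$-bit state between groups. ∎

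### B.2 Proof of Theorem 3.1

The family is (4), with $U$ distributed as in Section 4.1. Properties TD1–TD3 and the condition number were checked in Section 5.

**Proof of (ii).** If $\mathcal E(\widehat\theta)\le\frac12$, then $\widehat\theta\ne0$ and its angle with $\theta^*$ is at most $\pi/4$. Let $\widehat u$ consist of the first $d/2$ coordinates of $\widehat\theta/|\widehat\theta|$, with $\widehat u=0$ when $\widehat\theta=0$. By (5), an error of at most $\frac12$ implies

$$\langle\widehat u,y^*\rangle\ge\Big(\frac{0.99}{\sqrt2}-0.01\Big)|y^*|\ge\frac23|y^*| .$$

Take $c=c_1/36$. Proposition 5.1 and Theorem 4.1 bound the probability of this event by $\frac1{20}+o(1)\le\frac1{10}$.

**Proof of (i).** *First step: the empirical system.* Let $\mathbf X$ and $\Xi$ be the $d\times k$ matrices of states and noises, and let $A_0=W+\mu I$. Multiplying the LSTD equation by $(\gamma\sigma\beta\,\mathbf X\mathbf X^\top)^{-1}$ gives

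$$(A_0+E)\theta=b,\qquad E=\Lambda\Gamma C^{1/2},$$

where

$$\Lambda=\beta^{-1}(\mathbf X\mathbf X^\top)^{-1/2},\qquad\Gamma=-(\mathbf X\mathbf X^\top)^{-1/2}\mathbf X\Xi^\top .$$

The matrix $\Gamma$ is a standard Gaussian $d\times d$ matrix, independent of $\mathbf X$. Set $\alpha=2\sqrt{k_0/k}\le\frac1{14}$. By (F3), we have $\|\Lambda\|_{\rm op}\le\alpha/\sqrt d$ with probability at least $1-e^{-d/2}$.

Let $P$ be the orthogonal projection onto $\mathcal R_0\oplus\mathcal R_0$, and let $P^\perp=I-P$. The rank of $P$ is $q=2(\ell+1)p\le d/\kappa^2$. This projection commutes with $W$ and $C$, and $P\theta^*=\theta^*$. On the range of $P^\perp$, the matrix $W$ is an isometry. Therefore

$$\|P^\perp A_0^{-1}\|_{\rm op}\le1,\qquad\|A_0^{-1}\|_{\rm op}\le\kappa,\qquad\|A_0^{-1}\|_F^2\le d+\kappa^2q\le2d .$$

*Second step: the well-conditioned directions.* With probability at least $1-e^{-d/2}$, we have $\|\Gamma P^\perp\|_{\rm op}\le3\sqrt d$. Then $\|EP^\perp A_0^{-1}\|_{\rm op}\le3\alpha\le\frac12$. Hence

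$$A_1:=A_0+EP^\perp=(I+EP^\perp A_0^{-1})A_0$$

is invertible, with $\|A_1^{-1}\|_{\rm op}\le2\kappa$ and $\|A_1^{-1}\|_F\le2\sqrt{2d}$. Also $A_1\theta^*=b$. The LSTD equation becomes

$$(I+A_1^{-1}EP)\,\theta=\theta^*. \tag{11}$$

*Third step: the remaining directions.* The matrix $\Gamma P$ is independent of $(\mathbf X,\Gamma P^\perp)$, and therefore of $A_1^{-1}\Lambda$. Apply (F3) conditionally, with $\tau=\sqrt d/\kappa$. With probability at least $1-e^{-d/(2\kappa^2)}$,

$$\|A_1^{-1}EP\|_{\rm op}\le\|A_1^{-1}\Lambda\Gamma P\|_{\rm op}\le\frac\alpha{\sqrt d}\Big(2\sqrt{2d}+2\kappa(\sqrt q+\tau)\Big)\le7\alpha\le\frac12 .$$

So (11) has a unique solution, and $|\theta_k^{\rm LS}-\theta^*|\le14\alpha|\theta^*|$. This gives $\mathcal E(\theta_k^{\rm LS})\le784\,k_0/k$. A union bound over the three events concludes the proof. ∎

### B.3 Proof of Proposition 3.3

For a fixed $z\in\mathbb R^d$, one sample provides the vector

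$$\frac{X'-\gamma X}{\sigma\beta}\langle X,z\rangle=(WX+\beta^{-1}C^{1/2}\xi)\langle X,z\rangle .$$

Its mean is $Wz$, and its covariance is at most $(8+\beta^{-2})|z|^2I\le2\beta^{-2}|z|^2I$. Take $z=(y,0)$, so that $Wz=(0,y-Uy)$. Averaging over $\lceil10^4k_0\rceil$ fresh samples gives an unbiased estimate of $Uy$. Its covariance is at most $\rho|y|^2I/d$, where $\rho=2\cdot10^{-4}$.

Starting from $y_0=e_0$, compute in this way $y_a=Uy_{a-1}+\eta_a$ for $1\le a\le\ell$, where $\eta_a$ is the estimation error. Return $\widehat\theta=(\widehat y,0)$ with $\widehat y=\sum_{a=0}^\ell y_a$. This uses a constant number of vectors and at most $10^4\kappa k_0$ samples.

The shift structure of $U$ gives, for every $i$,

$$\sum_{j\ge0}\|U^j\|_F^2\le\frac d2+\ell^2p\le d,\qquad\Big\|\sum_{j=0}^iU^j\Big\|_F^2\le\frac d2+(\ell+1)^3p\le d .$$

The $\eta_a$ are martingale differences. The first inequality yields $\mathbb E|y_a|^2\le1+\rho\max_{a'<a}\mathbb E|y_{a'}|^2$, so $\mathbb E|y_a|^2\le2$ for all $a$. The second then yields

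$$\mathbb E|\widehat y-y^*|^2=\sum_{a=1}^\ell\mathbb E\Big|\sum_{j=0}^{\ell-a}U^j\eta_a\Big|^2\le2\rho\ell\le(0.02)^2|y^*|^2 .$$

With (5), we obtain $\mathbb E[\mathcal E(\widehat\theta)]\le(0.03/0.99)^2\le10^{-3}$. ∎

## C Some results from geometry and random matrix theory

**(F1)** For the metric induced by the Frobenius norm, $SO(j)$ has Ricci curvature $(j-2)/4$ (Anderson et al., 2010, Appendix F). The curvature of a product is at least the smallest curvature of its factors. Geodesic distance dominates Frobenius distance.

**(F2)** Let $\pi_0$ have density proportional to $e^F$ on a compact connected Riemannian manifold, with $F$ smooth and ${\rm Ric}-\nabla^2F\ge\rho>0$. Then, for smooth functions $g$ and probability measures $\pi$ with smooth positive densities,

$$\operatorname{Var}_{\pi_0}(g)\le\frac1\rho\int|\nabla g|^2d\pi_0,\qquad{\rm KL}(\pi\|\pi_0)\le\frac1{2\rho}\int\Big|\nabla\log\frac{d\pi}{d\pi_0}\Big|^2d\pi$$

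(Bakry and Émery, 1985). Moreover, the squared Wasserstein distance between $\pi$ and $\pi_0$, for the geodesic metric, is at most $\frac2\rho{\rm KL}(\pi\|\pi_0)$ (Otto and Villani, 2000).

**(F3)** Let $G$ be a standard Gaussian $j\times q$ matrix, let $A$ be deterministic, and let $\tau\ge0$. With probability at least $1-e^{-\tau^2/2}$,

$$\|AG\|_{\rm op}\le\|A\|_F+\|A\|_{\rm op}(\sqrt q+\tau).$$

If $q\ge j$, then with probability at least $1-e^{-\tau^2/2}$, the smallest singular value of $G$ is at least $\sqrt q-\sqrt j-\tau$ (Gordon, 1985; Davidson and Szarek, 2001).
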